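# On the Polynomial Systems for Which an Iterative Method Gains Three Orders of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract:** A corrector step of Cordero et al. is stated to raise the order of an iterative method from $p$ to $p+3$, and Bate et al. extended this statement to commutative Banach algebras. We show that it fails for a polynomial map of the plane, and we ask for which systems it holds. We answer this for polynomial systems $\Psi(x)=b$ in $\mathbb C^N$ with no solutions at infinity. The step gains three orders for every $b$ and every predictor of order $p\ge3$ if and only if the critical set and the set of critical values of $\Psi$ are both finite unions of hyperplanes. In that case, three published methods have local orders at least $6,7,8$ at every simple solution. Otherwise, for generic $b$, their local orders are exactly $5,6,6$ at every solution. The systems with this hyperplane property split into univariate and homogeneous blocks. Within the class considered, this gives a complete classification for two unknowns, and for quadratic systems in any number of unknowns.

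**Keywords:** order of convergence; polynomial system; Fréchet derivative; associativity; critical values; hyperplane arrangement

**MSC:** 65H10; 65J15; 32S22

## 1. Introduction

Iterative methods for the nonlinear equation
$$\Psi(x)=b \tag{1}$$
are often built by adding correction steps to Newton's method. We write the methods for $b=0$; for other $b$, replace $\Psi$ by $\Psi-b$. Cordero et al. [1] proposed
$$
\begin{aligned}
y_n&=x_n-\Psi'(x_n)^{-1}\Psi(x_n),\qquad z_n=\vartheta(x_n,y_n),\\
x_{n+1}&=z_n-\Big[\tfrac72I-4T_n+\tfrac32T_n^2\Big]\Psi'(x_n)^{-1}\Psi(z_n),
\end{aligned}\tag{2}
$$
where $T_n=\Psi'(x_n)^{-1}\Psi'(y_n)$. The stated order is $p+3$ when the predictor $\vartheta$ has order $p$. Bate et al. [2] stated the same order in a commutative Banach algebra, using derivatives up to the third. They considered the predictors
$$z_n=x_n-2[\Psi'(x_n)+\Psi'(y_n)]^{-1}\Psi(x_n),\tag{3}$$
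$$z_n=y_n-(2I-T_n)\Psi'(x_n)^{-1}\Psi(y_n),\tag{4}$$
$$z_n=y_n-\tfrac14(I+T_n^{-1})^2\Psi'(x_n)^{-1}\Psi(y_n),\tag{5}$$
and attributed the resulting methods to [3], [4] and [5], respectively. We call these methods $M_6,M_7,M_8$, after their stated orders.

One step of the proof in [2] rearranges a product of second derivatives by appealing to the commutativity of the underlying algebra. What that step needs is the *associativity* of a different product, namely $(u,v)\mapsto\Psi'(\xi)^{-1}\Psi''(\xi)(u,v)$ at the solution $\xi$. For example,
$$\Psi(x)=\big(x_1+\tfrac12x_2^2,\ x_2+\tfrac12x_1^2+\tfrac16x_1^3\big)\tag{6}$$
satisfies the hypotheses of [2] near $0$, but $M_6$ has order five there (Example 1). This raises the question: **for which maps $\Psi$ does (2) gain three orders, whatever the right-hand side?**

We answer it for polynomial systems with no solutions at infinity. For such systems:

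(i) The full gain occurs exactly when the critical set and the critical values form finite unions of hyperplanes.

(ii) If this condition fails, $M_6,M_7,M_8$ have local orders exactly $5,6,6$ for generic $b$.

(iii) If it holds, the system splits into univariate and homogeneous blocks. We list all cases with two unknowns and all quadratic cases.

(iv) For every $N\ge2$, some indecomposable systems have the full gain although they do not arise from a commutative algebra.

A loss of order in passing from scalar equations to systems is known for divided-difference methods [6]. Bounds on the order in terms of the number of evaluations, such as [7], concern the worst case over all systems and do not identify the favourable ones.

The geometric tools also have a history. Associativity of products of the above kind is the defining equation of a flat F-manifold [8]. Connections with rank-one residues along hyperplanes, and Kohno's commutation relations for those residues, are studied in [9,10], and we use those relations in Theorem 2. These works start from a hyperplane arrangement. Here the arrangement is deduced from the convergence order. To our knowledge, Theorems 1 and 2 are new.

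Section 2 contains definitions and two lemmas. Section 3 proves the main results, Section 4 gives examples, and Section 5 concludes.

## 2. Preliminary Concepts

**Definition 1.** Let $x\mapsto x^+$ be one step of a method, and let $\xi$ be a simple solution, so that $\Psi'(\xi)$ is invertible. The method has *local order at least $q$* at $\xi$ if $\|x^+-\xi\|\le C\|x-\xi\|^q$ for all $x$ near $\xi$. The local order is *exactly $q$* if no larger exponent has this property.

This is the type of estimate asserted in [2, Theorem 1]. It concerns all nearby starting points, and particular orbits may converge faster.

**Definition 2.** Let $\Psi:\mathbb C^N\to\mathbb C^N$ be polynomial, with components of degrees $d_i\ge1$. Let $\Psi^{\rm top}$ be the map formed by their leading homogeneous parts. We call $\Psi$ a *Bézout system* if $\Psi^{\rm top}$ vanishes only at $0$.

This says that (1) has no solutions at infinity, which is the generic situation for given degrees. Both $\Psi$ and $\Psi^{\rm top}$ are then proper with finite fibres. Hence each maps an irreducible algebraic set onto one of the same dimension, and restricts to an immersion at a generic point of that set. In particular, $J=\det\Psi'$ is not identically zero.

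Our condition on $\Psi$ is the following.

**(H)** *Every irreducible component $Z$ of $\{J=0\}$ is an affine hyperplane, and so is $\Psi(Z)$.*

Equivalently, the critical set and the set of critical values are finite, possibly empty, unions of hyperplanes.

Two maps are *affinely equivalent* if they differ by invertible affine changes of the source and the target. A *direct sum* is a map $(\Psi_1(x^{(1)}),\dots,\Psi_r(x^{(r)}))$ in separate groups of variables.

At a point $x$ where $\Psi'(x)$ is invertible, put
$$uv=\Gamma_x(u,v)=\Psi'(x)^{-1}\Psi''(x)(u,v),\qquad \Delta=\Psi'(x)^{-1}\Psi'''(x).$$
This product is commutative. We write $e^2=ee$, $e^3=ee^2$ and $e^4=ee^3$. Differentiating $\Psi''=\Psi'\Gamma$ gives
$$\Delta(u,v,w)=w(uv)+(\partial_w\Gamma)(u,v).\tag{7}$$
Define the operator $B_ev=e(ev)-e^2v$ and the forms
$$\mathcal E_6=-\tfrac1{24}B_e\big(3e^3+\Delta(e,e,e)\big),\qquad
\mathcal E_7=-\tfrac1{16}B_e\big(4e^4+e^2e^2\big),\qquad
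\mathcal E_8=\tfrac1{16}B_e^2e^2.\tag{8}$$
They are homogeneous in $e$ of degrees $5,6,6$.

**Lemma 1.** *Let $\Psi$ be a map between Banach spaces, of class $C^4$ near a simple solution $\xi$. Take all products at $\xi$, put $e=x-\xi$, and write $O_k$ for $O(\|e\|^k)$.*

*(i) If $z-\xi=O_p$ with $p\ge3$, then (2) satisfies $x^+-\xi=-\frac12B_e(z-\xi)+O_{p+3}$.*

*(ii) For $M_6,M_7,M_8$, the error $x^+-\xi$ equals $\mathcal E_6+O_6$, $\mathcal E_7+O_7$ and $\mathcal E_8+O_7$, respectively.*

*(iii) If the product at $\xi$ is associative, then (2) has local order at least $p+3$ for every predictor as in (i). Moreover, $M_6,M_7,M_8$ have local orders at least $6,7,8$.*

**Proof.** The methods are unchanged if $\Psi$ is multiplied by $\Psi'(\xi)^{-1}$, so assume $\Psi'(\xi)=I$. Let $Lv=ev$, $Kv=e^2v$ and $Dv=\Delta(e,e,v)$. Then $y-\xi=\frac12e^2+O_3$. Up to $O_3$,
$$\Psi'(x)=I+L+\tfrac12D,\qquad \Psi'(x)^{-1}=I-L+L^2-\tfrac12D,\qquad \Psi'(y)=I+\tfrac12K.$$
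Thus $U=I-T=L-L^2+\frac12(D-K)+O_3$. The bracket in (2) is $I+U+\frac32U^2$, and
$$\big(I+U+\tfrac32U^2\big)\Psi'(x)^{-1}=I+\tfrac12(L^2-K)+O_3=I+\tfrac12B_e+O_3.$$
Since $\Psi(z)=z-\xi+O_{2p}$ and $2p\ge p+3$, assertion (i) follows.

For (3), put $S=\frac12(\Psi'(x)+\Psi'(y))=I+\frac12L+\frac14(D+K)+O_3$. Then
$$z-\xi=S^{-1}(Se-\Psi(x))=\tfrac1{12}\big(3e^3+\Delta(e,e,e)\big)+O_4.$$
For (4) and (5), the operators applied to $\Psi(y)$ are, up to $O_3$,
$$I-L^2-\tfrac12K\qquad\text{and}\qquad I+\tfrac14L^2-\tfrac12K.$$
Also $\Psi(y)=y-\xi+\frac18e^2e^2+O_5$. Hence $z-\xi$ equals, respectively,
$$\tfrac18(4e^4+e^2e^2)+O_5\qquad\text{and}\qquad-\tfrac18B_ee^2+O_5.$$
Now (ii) follows from (i). If the product is associative, then $B_e=0$ and the three predictors have local orders at least $3,4,5$. This gives (iii). □

**Lemma 2.** *Let $F,G$ be holomorphic germs vanishing at $0\in\mathbb C^2$. Suppose their Jacobian is a unit times $\prod_{i=1}^k\lambda_i^{m_i}$, where $k\ge2$, $m_i\ge1$, and the $\lambda_i$ are pairwise independent linear forms. Suppose also that, for each $i$, a nontrivial linear combination $F_i$ of $F,G$ is divisible by $\lambda_i^{m_i+1}$. Then:*

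*(i) On the punctured line $\lambda_i=0$, the kernel of $(F,G)'$ is spanned near $0$ by a bounded vector $\nu$ with $\lambda_i(\nu)=1$.*

*(ii) If $k\ge3$, then $2m_i\le\sum_jm_j$ for every $i$.*

**Proof.** Put $M=\sum m_j$. We first find, for each $i$, a combination of $F,G$ whose lowest homogeneous part is not divisible by $\lambda_i$.

Suppose that all nontrivial combinations vanish to the same order $a$. The lowest parts of $F,G$ are then independent forms of degree $a$. Their Jacobian is therefore nonzero and proportional to $\prod\lambda_j^{m_j}$, so $M=2a-2$. The lowest part of $F_i$ is divisible by $\lambda_i^{m_i+1}$. Hence $m_i+1\le a$, which is the inequality in (ii). If the lowest part of a combination independent of $F_i$ were divisible by $\lambda_i$, that Jacobian would be divisible by $\lambda_i^{m_i+1}$. This is impossible.

Otherwise, choose the basis so that $F$ and $G$ vanish to orders $a<c$. Then $M\ge a+c-2$. The lowest part of each $F_i$ is proportional to that of $F$ or to that of $G$. Counting linear factors gives $M+k\le a+c$. Thus $k=2$ and equality holds. After renumbering, the two lowest parts are multiples of $\lambda_1^a$ and $\lambda_2^c$. The required combinations exist, and (ii) is vacuous.

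Finally, let $W$ be such a combination, of order $r$, and use linear coordinates $(\lambda_i,\mu)$. On $\lambda_i=0$, the derivative $W_\mu$ vanishes to order exactly $r-1$, and $W_{\lambda_i}$ to order at least $r-1$. The kernel is spanned by the bounded vector $\partial_{\lambda_i}-(W_{\lambda_i}/W_\mu)\partial_\mu$. □

## 3. Main Results

**Theorem 1.** *For a Bézout system $\Psi$, the following are equivalent.*

*(a) Condition (H) holds.*

*(b) The product $\Gamma_x$ is associative whenever $J(x)\ne0$.*

*(c) For every $b$, every simple solution of (1), and every predictor of local order at least $p\ge3$, method (2) has local order at least $p+3$.*

*If these hold, $M_6,M_7,M_8$ have local orders at least $6,7,8$ at every simple solution, for every $b$. If they fail, there is a proper algebraic subset $\mathcal N\subset\mathbb C^N$ such that, for $b\notin\mathcal N$, all solutions are simple and these methods have local orders exactly $5,6,6$ at each of them.*

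The proof examines the poles of $\Gamma$. We first put $\Psi$ into a local normal form.

Let $Z$ be an irreducible component of $\{J=0\}$, of multiplicity $m$ in $J$. Let $x_*$ be a generic point of $Z$. After renumbering the components, $A=(\Psi_1,\dots,\Psi_{N-1})$ gives local coordinates on $Z$, and $\Psi_N=h(A)$ on $Z$ for a holomorphic $h$.

If $\phi$ is a local defining function of $Z$, then $(A,\phi)$ are local coordinates. In them, $J$ is a unit times $\partial_\phi(\Psi_N-h(A))$. After multiplying $\phi$ by a unit, we therefore have
$$\Psi=\big(A,\ h(A)+\phi^{m+1}\big).\tag{9}$$
Define the holomorphic vector field $\nu$ by $A'\nu=0$ and $\phi'(\nu)=1$. Define the holomorphic bilinear map $G$ by $A'G=A''$ and $\phi'G=\phi''$. Solving $\Psi'\Gamma=\Psi''$ gives
$$\Gamma(u,v)=G(u,v)+\Big(\frac{m\,\phi'(u)\phi'(v)}{\phi}+\frac{q(u,v)}{\phi^m}\Big)\nu,\qquad q(u,v)=\frac{h''(A'u,A'v)}{m+1}.\tag{10}$$
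Note that $q(\nu,\cdot)=0$.

**Proposition 1.** *If a Bézout system violates (H), then none of $\mathcal E_6,\mathcal E_7,\mathcal E_8$ vanishes identically as a function of $(x,e)$.*

**Proof.** Take a component $Z$ that violates (H). There are two cases.

*Case 1: $h''\not\equiv0$.* Move $x_*$ within $Z$ so that $q\ne0$ at $x_*$. Put $k=m$ and $Q=q+m\phi^{m-1}\phi'\otimes\phi'$.

*Case 2: $h''\equiv0$.* Then $\Psi(Z)$ is a hyperplane, so $Z$ is not. Hence we can move $x_*$ so that $\phi''(e_0,e_0)\ne0$ for some $e_0$ tangent to $Z$ at $x_*$. Put $k=1$ and $Q=m\,\phi'\otimes\phi'$.

In both cases,
$$\Gamma=G+\phi^{-k}Q\,\nu,\qquad \Gamma(\nu,u)=m\,\phi'(u)\,\phi^{-1}\nu+G(\nu,u).\tag{11}$$
Fix $e$, put $s=\phi'(e)$ and $\kappa=Q(e,e)$, and let $x\to x_*$ outside $Z$. At $x_*$, both $s$ and $\kappa$ are nonzero polynomials in $e$.

*The operator $B_e$.* In Case 1, (11) shows that $\phi^{m+1}B_e$ tends to the operator
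$$B_e^*w=m\big(sQ(e,w)-\kappa\,\phi'(w)\big)\nu.$$
In particular, $B_e^*\nu=-m\,q(e,e)\nu$.

In Case 2, the terms in $\phi^{-2}$ cancel, and $\phi B_e$ tends to
$$B_e^*w=m\big(s\,\phi''(e,w)\nu+s\,\phi'(w)G(e,\nu)-\phi''(e,e)\phi'(w)\nu-s^2G(\nu,w)\big).$$
In particular, $B_{e_0}^*\nu=-m\,\phi''(e_0,e_0)\nu$.

In either case, $\nu(x_*)$ is an eigenvector of $B_e^*$ with nonzero eigenvalue for some $e$. Hence $B_e^*\nu$ and $(B_e^*)^2\nu$ are nonzero vector polynomials in $e$.

*The vectors in (8).* Repeated use of (11) gives
$$
\begin{aligned}
e^2&=\kappa\phi^{-k}\nu+O(1),\\
e^3&=ms\kappa\,\phi^{-k-1}\nu+O(\phi^{-k}),\\
(\partial_e\Gamma)(e,e)&=-ks\kappa\,\phi^{-k-1}\nu+O(\phi^{-k}),\\
e^4&=m^2s^2\kappa\,\phi^{-k-2}\nu+O(\phi^{-2k}),\\
e^2e^2&=m\kappa^2\phi^{-2k-1}\nu+O(\phi^{-2k}).
\end{aligned}
$$
By (7), $3e^3+\Delta(e,e,e)=4e^3+(\partial_e\Gamma)(e,e)$. Therefore
$$\phi^{k+1}\big(3e^3+\Delta(e,e,e)\big)\to(4m-k)s\kappa\,\nu,\qquad \phi^ke^2\to\kappa\nu,$$
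$$\phi^{2k+1}(4e^4+e^2e^2)\to\big(m\kappa^2+4m^2\delta_{k1}s^2\kappa\big)\nu,$$
where $\delta_{k1}$ is the Kronecker symbol. Each coefficient of $\nu$ is a nonzero polynomial in $e$. For the last one with $k=1$, its value at $e=\nu(x_*)$ is $5m^3$.

Thus each $\mathcal E_j$, multiplied by a suitable power of $\phi$, tends to a nonzero scalar polynomial times $B_e^*\nu$ or $(B_e^*)^2\nu$. This limit is not identically zero. □

Now assume (H). Write each critical hyperplane as $H=\{\phi_H=0\}$, where $\phi_H$ is affine with linear part $\alpha_H$. Choose the same $\alpha_H$ for parallel hyperplanes. Let $m_H$ be the multiplicity of $H$ in $J$.

A *flat* is a nonempty intersection $\Lambda$ of two distinct critical hyperplanes. It is *double* if exactly two critical hyperplanes contain it, and *multiple* otherwise. Put $m_\Lambda=\sum_{H\supset\Lambda}m_H$.

**Proposition 2.** *Let a Bézout system satisfy (H). There are constant vectors $\nu_H$, with $\alpha_H(\nu_H)=1$ and equal for parallel hyperplanes, such that*
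$$\Gamma_x(u,v)=\sum_H m_H\,\frac{\alpha_H(u)\alpha_H(v)}{\phi_H(x)}\,\nu_H.\tag{12}$$
*Moreover, $2m_H\le m_\Lambda$ whenever $H$ contains a multiple flat $\Lambda$.*

**Proof.** Let $f_H$ be an affine function defining the hyperplane $\Psi(H)$. By (9), $f_H\circ\Psi$ is divisible by $\phi_H^{m_H+1}$.

*Step 1: the kernel away from the flats.* Complete $f_H$ to affine coordinates on the target, so that $\Psi=(A,\phi_H^{m_H+1}g)$ with $g$ polynomial. On $H$, the function $J/\phi_H^{m_H}$ is a constant multiple of $g\det(A',\alpha_H)$. This determinant is therefore nonzero at points of $H$ lying on no other critical hyperplane.

At these points, $\ker\Psi'$ is spanned by the vector $\nu_H(x)$ defined by $A'\nu_H=0$ and $\alpha_H(\nu_H)=1$. Thus $\nu_H$ is rational on $H$, and can have poles only along flats.

*Step 2: there are no poles.* Let $x_*$ be a generic point of a flat $\Lambda\subset H$. The space $\Psi'(x_*)T\Lambda$ has dimension $N-2$. Choose affine target coordinates, centred at $\Psi(x_*)$, whose last two members annihilate this space. Write $\Psi=(\widetilde A,F,G)$ in these coordinates.

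Let $s,t$ be affine functions defining $\Lambda$. Then $(\widetilde A,s,t)$ are local coordinates at $x_*$. For every $H'\supset\Lambda$, the function $\phi_{H'}$ is a linear form in $(s,t)$. Also $f_{H'}\circ\Psi$ is a nontrivial linear combination of $F$ and $G$, because it vanishes on $\Lambda$.

On the surface $\widetilde A=0$, the Jacobian $\partial(F,G)/\partial(s,t)$ is a unit times $\prod_{H'\supset\Lambda}\phi_{H'}^{m_{H'}}$. The kernel of $\Psi'$ there is the kernel of the restricted map $(F,G)$. Lemma 2 now gives the asserted inequality.

It also shows that $\nu_H$ is bounded along a curve in $H\setminus\Lambda$ approaching $x_*$. Since $x_*$ is generic, $\nu_H$ has no pole along $\Lambda$. Hence $\nu_H$ is polynomial on $H$.

*Step 3: the kernel is constant.* Use linear coordinates $(x',t)$ with $t=\alpha_H$, so that $H=\{t=t_0\}$. The restriction of $\Psi^{\rm top}$ to $t=0$ has generic rank $N-1$. Choose $N-1$ of the original components of $\Psi$ whose leading forms have a nonzero Jacobian in $x'$ on $t=0$. Let $r$ be the sum of $d_i-1$ over these components.

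By Cramer's rule, each $x'$-coordinate of $\nu_H$ is a quotient of a polynomial of degree at most $r$ by a polynomial of degree exactly $r$. Since this quotient is polynomial, it is constant. Its value is the ratio of the parts of degree $r$, and these do not depend on $t_0$. Thus parallel hyperplanes have the same $\nu_H$.

*Step 4: the formula.* In (10) we now have $q=0$. Hence $\Gamma$ has a simple pole along $H$, with the polar part shown in (12). The difference of the two sides of (12) is rational with no polar hypersurface, so it is polynomial.

Take $x$ with $\det(\Psi^{\rm top})'(x)\ne0$. Dividing the $i$th rows of $\Psi'(\rho x)$ and $\Psi''(\rho x)$ by $\rho^{d_i-1}$ shows that $\Gamma_{\rho x}=O(1/\rho)$ as $\rho\to\infty$. The polynomial difference therefore tends to zero along generic rays, and so vanishes. □

**Proof of Theorem 1.** Assume (a). By (12), $(\partial_w\Gamma)(u,v)$ is symmetric in $u,v,w$. By (7), so is $w(uv)$, which proves (b). Lemma 1(iii) shows that (b) implies (c) and the lower bounds $6,7,8$.

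Suppose that (a) fails. The coefficients of each $\mathcal E_j$, as a polynomial in $e$, are rational in $x$. By Proposition 1, they are not all zero. Hence there is a proper algebraic subset $\mathcal S\supset\{J=0\}$ outside which all three forms are nonzero.

Put $\mathcal N=\Psi(\mathcal S)$. For $b\notin\mathcal N$, every solution lies outside $\mathcal S$, and Lemma 1(ii) gives the exact orders $5,6,6$. Since (3) has local order at least three, (c) fails. □

**Remark 1.** If $\Psi$ has real coefficients, Theorem 1 is applied to its complexification. When (H) fails, the real iterations have local orders exactly $5,6,6$ at every real solution, for all real $b$ outside a null set. Indeed, a nonzero polynomial cannot vanish on all of $\mathbb R^N$.

We next describe the systems that satisfy (H).

**Theorem 2.** *A Bézout system satisfies (H) if and only if it is affinely equivalent to a direct sum of blocks of the following two kinds:*

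*(i) nonconstant polynomials in one variable;*

*(ii) Bézout systems that satisfy (H) and whose components are homogeneous of a common degree.*

**Proof.** Condition (H) is preserved by direct sums and affine equivalence, and it holds in one variable. Conversely, assume (H).

*Step 1: a splitting principle.* Suppose that $\Gamma$ is a direct sum with respect to $\mathbb C^N=X_1\oplus X_2$. Then $\Psi''(X_1,X_2)=0$, so $\Psi$ is a sum of a map on $X_1$ and a map on $X_2$. For $v\in X_i$, we have $\partial_u(\Psi'v)=\Psi'\Gamma(u,v)\in\Psi'X_i$. Hence the subspace $\Psi'(x)X_i$ is constant where $J\ne0$.

These two subspaces are complementary. So $\Psi$ is affinely equivalent to a direct sum. Each summand has finite fibres and satisfies (H).

*Step 2: relations between the residues.* Put
$$R_Hv=m_H\alpha_H(v)\nu_H,\qquad R_\Lambda=\sum_{H\supset\Lambda}R_H,\qquad R=\sum_HR_H.$$
By Theorem 1, the operators $\Gamma_x(u,\cdot)=\sum_H\alpha_H(u)R_H/\phi_H(x)$ commute for fixed $x$.

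Take the commutator for vectors $u,w$ with $\alpha_H(u)=1$ and $\alpha_H(w)=0$. Its residue along $H$, followed by its residue along a flat $\Lambda\subset H$, gives $[R_H,R_\Lambda]=0$. Consequently there is a number $c_{H,\Lambda}$ with
$$\alpha_HR_\Lambda=c_{H,\Lambda}\,\alpha_H,\qquad R_\Lambda\nu_H=c_{H,\Lambda}\,\nu_H.\tag{13}$$

If $\Lambda=H\cap H'$ is double, (13) gives $c_{H,\Lambda}=m_H$ and
$$\alpha_H(\nu_{H'})=\alpha_{H'}(\nu_H)=0.\tag{14}$$
If $\Lambda$ is multiple, $R_\Lambda$ has at least three eigendirections in the plane spanned by the $\alpha_H$ with $H\supset\Lambda$. It is therefore scalar on that plane, where its trace is $m_\Lambda$. By Proposition 2, $c_{H,\Lambda}=m_\Lambda/2\ge m_H$.

Put $\sigma_H=\sum_{\Lambda\subset H}(c_{H,\Lambda}-m_H)$, a sum of nonnegative terms. Summing (13) gives
$$\alpha_HR=\rho_H\alpha_H,\qquad R\nu_H=\rho_H\nu_H,\qquad \rho_H=\sigma_H+\sum_{H'\parallel H}m_{H'}>0,\tag{15}$$
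where the last sum includes $H$ itself.

*Step 3: a common centre.* Let $V(x)=\sum_Hm_H\phi_H(x)\nu_H=Rx+V(0)$. By (15), $V(0)$ lies in the range of $R$. Hence $V$ has a zero $o$.

We also have
$$\sum_{H'\supset\Lambda}m_{H'}\alpha_H(\nu_{H'})\phi_{H'}=c_{H,\Lambda}\phi_H,$$
since both sides vanish on $\Lambda$ and have the same linear part. Summing over $\Lambda\subset H$ yields
$$\alpha_H(V(x))=\sum_{H'\parallel H}m_{H'}\phi_{H'}(x)+\sigma_H\phi_H(x).\tag{16}$$

Call $H$ *paired* if another critical hyperplane $H^*$ is parallel to it. If $H$ is unpaired, (16) shows that $o\in H$. If $H$ is paired, (16) gives $\sigma_H\phi_H=\sigma_{H^*}\phi_{H^*}$, which forces $\sigma_H=0$. A paired hyperplane thus has $m_H=m_\Lambda/2$ at each of its multiple flats.

*Step 4: paired hyperplanes split off.* In a parallel class with at least two members, choose $H$ with $o\notin H$. Suppose that $H$ contains a multiple flat $\Lambda$.

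A second paired hyperplane through $\Lambda$ would also have multiplicity $m_\Lambda/2$, leaving none for a third. Thus at least two unpaired hyperplanes contain $\Lambda$. Both contain $o$, so $o\in\Lambda\subset H$, a contradiction.

Hence (14) holds for every $H'$ not parallel to $H$. By (12), $\Gamma$ is a direct sum over the lines $\mathbb C\nu_H$, one for each such class, and the common kernel $X_0$ of the corresponding $\alpha_H$. Step 1 gives univariate blocks and a block $\Psi_0$ on $X_0$.

*Step 5: the remaining block.* Move the origin to $o$. All critical hyperplanes of $\Psi_0$ now pass through $0$. With $R_0=R|_{X_0}$, formula (12) gives
$$\Psi_0''(x)(x,\cdot)=\Psi_0'(x)R_0.$$
By Euler's identity, the homogeneous part $\Psi_0^{[d]}$ of degree $d\ge1$ satisfies
$$(\Psi_0^{[d]})'R_0=(d-1)(\Psi_0^{[d]})'.\tag{17}$$
The rows of the generically invertible matrix $\Psi_0'(x)$ are therefore sums of left eigenvectors of $R_0$. Hence $R_0$ is diagonalizable, with eigenvalues of the form $d-1$.

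By (12) and (15), $\Gamma$ splits over the eigenspaces of $R_0$. By (17), the block on the eigenspace for $d-1$ is homogeneous of degree $d$, up to an additive constant. Its fibres are finite, so it is a Bézout system. □

**Corollary 1.** *Let $\Psi$ be a Bézout system.*

*(i) For $N=2$, the equivalent conditions of Theorem 1 hold if and only if $\Psi$ is affinely equivalent to $(f(x_1),g(x_2))$ or to a pair of forms of the same degree.*

*(ii) If all $d_i\le2$, they hold if and only if $\Psi$ is affinely equivalent to $(x_1^2,\dots,x_r^2,x_{r+1},\dots,x_N)$ for some $0\le r\le N$.*

**Proof.** For a homogeneous Bézout system in the plane, $J$ is a product of linear forms, and lines through $0$ map to lines. Thus (H) holds automatically, and (i) follows from Theorem 2.

For (ii), consider a homogeneous quadratic block. By (17), $R=I$, so (15) gives $m_H=1$ and $\sigma_H=0$ for every $H$. A multiple flat would have $m_\Lambda=2$, which is impossible. By (14), the $R_H$ are complementary projections of rank one, so the block splits into univariate ones. A univariate polynomial of degree one or two is affinely equivalent to $t$ or $t^2$. The converse is clear. □

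**Remark 2.** Suppose that $\Psi$ is a power series *with coefficients in* a commutative Banach algebra. Then $\Gamma_x(u,v)$ is the algebra product of $u$, $v$ and an element depending on $x$. It is associative, so Lemma 1(iii) recovers the order $p+3$ of [2] for these maps, when $p\ge3$.

For such maps, the operators $\Gamma_x(u,\cdot)$ also commute at *different* points $x$. In (12), all the $R_H$ then commute, which gives (14) for every nonparallel pair. This excludes multiple flats: the relation $\alpha_3\in\operatorname{span}(\alpha_1,\alpha_2)$ would force $\alpha_3(\nu_3)=0$.

## 4. Numerical Examples

All the computations in this section are exact.

**Example 1.** Consider (6) on a ball in $\mathbb R^2$, with the maximum norm and coordinatewise multiplication. This is a commutative Banach algebra, and the conditions $(C_1)$–$(C_6)$ of [2] hold at $\xi=0$.

Here $\Gamma_0(u,v)=(u_2v_2,u_1v_1)$. For $e=(a,c)$, we find
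$$e^2=(c^2,a^2),\qquad e^3=ac\,e,\qquad \Delta(e,e,e)=(0,a^3),\qquad B_ev=(cv_1-av_2)(a,-c).$$
Substitution in (8) gives the following.

| Method | Leading term of $x^+$ | Stated order | Exact local order |
|---|---|---|---|
| $M_6$ | $\frac1{24}a^4\,(a,-c)$ | 6 | 5 |
| $M_7$ | $\frac3{16}ac(a^3-c^3)\,(a,-c)$ | 7 | 6 |
| $M_8$ | $\frac18ac(c^3-a^3)\,(a,-c)$ | 8 | 6 |

The loss also occurs along whole orbits. Start $M_6$ at $(a_0,0)$, with $a_0>0$ small, and write $x_n=(a_n,c_n)$. While $|c_n|\le a_n$, we have
$$a_{n+1}=\tfrac1{24}a_n^5\big(1+O(a_n)\big),\qquad |c_{n+1}/a_{n+1}|\le|c_n/a_n|+O(a_n).$$
Since $\sum a_n=O(a_0)$, the orbit stays in this cone. Hence $\|x_{n+1}\|/\|x_n\|^5\to1/24$. This disproves [2, Theorem 1], and also the unrestricted Euclidean statement quoted there from [1].

The tests in [2] could not reveal the loss. Its Example 1 has $\Psi''(\xi)=0$, its Examples 2 and 3 are decoupled or scalar, and the iterates in its Example 4 stay on a line. No order is measured in its Example 5.

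**Example 2.** Delete the cubic term from (6). Then $\mathcal E_6=0$ at the origin, so $M_6$ has local order at least six there, although $\Gamma_0$ is not associative. The necessity in Theorem 1 therefore cannot be proved one solution at a time. Since $J=1-x_1x_2$, condition (H) fails, and the order is five for generic $b$.

**Example 3 (prescribing critical values).** Fix $N\ge2$ and positive integers $k_0,\dots,k_N$. Put $x_0=0$ and
$$P_x(t)=\int_0^t\prod_{j=0}^N(s-x_j)^{k_j}\,ds,\qquad \Psi_i(x)=P_x(x_i),\quad 1\le i\le N.$$
Solving (1) means finding a polynomial with prescribed critical values. These integrals are of Lauricella type [9]. They and the divisibility used below appear in [11, Section 2.2], and related symmetric maps appear in [12].

The components are homogeneous of degree $d=1+\sum k_j$. If $\Psi(x)=0$, every critical point of $P_x$ is a root. A polynomial of degree $d$ with $r$ distinct roots has $d-r$ critical points at its roots, counted with multiplicity. So $r=1$ and $x=0$, and $\Psi$ is a Bézout system.

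With $\Psi_0=0$, the difference $\Psi_i-\Psi_j$ is an integral from $x_j$ to $x_i$, and is divisible by $(x_i-x_j)^{k_i+k_j+1}$. Hence $(x_i-x_j)^{k_i+k_j}$ divides $J$. These factors account for all of $J$, because
$$\sum_{i<j}(k_i+k_j)=N(d-1)=\deg J.$$
The hyperplane $x_i=x_j$ maps into $b_i=b_j$, where $b_0=0$. Thus (H) holds, and the three methods have local orders at least $6,7,8$ at every simple solution.

The flats $x_i=x_j=x_l$ are multiple. By Remark 2, no affine change turns $\Psi$ into a power series over a commutative algebra. In a direct sum, all hyperplanes through a multiple flat belong to one summand. Here these flats link all the hyperplanes, whose normals span the dual space, so $\Psi$ is indecomposable.

**Example 4.** The Bézout hypothesis cannot simply be dropped. The map
$$\Psi(x)=\Big(x_1+\tfrac12x_2^2,\ x_2+\tfrac12\big(x_1+\tfrac12x_2^2\big)^2\Big)$$
has $J=1$, so (H) holds vacuously. Its product at $0$ is that of Example 1. Hence $M_7$ and $M_8$ have local order exactly six there.

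## 5. Conclusions

For polynomial systems without solutions at infinity, the gain of three orders in (2) for all right-hand sides is decided by the critical set and its image: both must be unions of hyperplanes. The same condition decides whether $M_6$, $M_7$ and $M_8$ attain their stated orders or generically have local orders $5,6,6$. The favourable systems split into univariate and homogeneous blocks, and we have listed them for two unknowns and for degree two.

For homogeneous blocks with at least three unknowns and degree at least three, we give the criterion (H) and examples, but no complete list. Systems with solutions at infinity need a different criterion, as Example 4 shows.
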